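# Sharp Rank Thresholds for LoRA Fine-Tuning with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Park (2026) proposed that rank-$r$ LoRA on an $m\times n$ layer, linearized with Gaussian features and fitted to $M=KN$ targets, has no spurious second-order stationary points once $r(m+n-r)>C^*M$. The constant $C^*\approx1.35$ was fitted to simulations. We prove three results that determine the threshold in this model. First, without weight decay the sharp constant is $C^*=1$, and the guarantee holds simultaneously for all labels and all smooth convex losses, including cross-entropy. Second, with weight decay, a fixed convex loss and $m\asymp n$, rank $C(1+M^{3/5}n^{-1/5})$ makes every second-order stationary point as good as full fine-tuning. This improves the $\sqrt{2M}$ threshold of Jang, Lee and Ryu whenever $1\ll M\ll n^2$. Third, the order $M^{3/5}n^{-1/5}$ is optimal. Below it, full fine-tuning has no rank-$r$ solution, and an open set of labels has spurious local minima. In particular, no constant $C^*$ is valid under weight decay.

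## 1 Introduction

LoRA (Hu et al., 2022) adapts a pretrained $m\times n$ weight matrix by training an update $uv^\top$ whose factors have $r$ columns. Even when the network is linearized and the loss is convex, the training problem is not convex in $(u,v)$. We ask how large $r$ must be for every second-order stationary point (SOSP) to be optimal.

For $N$ samples with $K$ outputs each, put $M=KN$. Jang, Lee and Ryu (2024) proved that $r(r+1)/2>M$ suffices in the neural tangent kernel (NTK) regime, after a generic perturbation of the objective. For Gaussian features and squared error, Theorem 1 of Park (2026) asserts that the much weaker condition $r(m+n-r)>C^*M$ suffices, with $C^*\approx1.35$. This leaves three questions open. The constant is calibrated numerically, so its true value is unknown. Cross-entropy is covered only under an assumed Polyak–Łojasiewicz inequality. Finally, the assertion allows any weight decay $\lambda\ge0$, whereas the calibration lets $\lambda$ vanish.

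We find that the threshold depends on whether weight decay is present. For $\lambda=0$ the constant is exactly one, for every aspect ratio, and the guarantee covers all smooth convex losses at once (Theorem 1). For $\lambda>0$ and $m\asymp n$, the governing quantity is
$$r_\star=M^{3/5}n^{-1/5}=\sqrt M\,(M/n^2)^{1/10}.$$
Rank $C(1+r_\star)$ suffices for any fixed convex loss, with no perturbation of the objective and no logarithmic factor (Theorem 2). Rank $cr_\star$ does not suffice (Theorem 3), which shows that Park's assertion fails for $\lambda>0$. At $M=n$, for example, the threshold is of order $n^{2/5}$, strictly between the asserted rank $1$ and the previously proved order $n^{1/2}$.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results. Sections 5 and 6 give limitations and conclusions. The proofs are in the appendices.

## 2 Related work

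**LoRA and the NTK regime.** The closest works are Park (2026), whose model we use, and Jang et al. (2024). The latter adapts the dimension count of Pataki (1998) and Boumal, Voroninski and Bandeira (2016). Nguyen-Chi et al. (2026) extend that count beyond linearization, again with a condition on $r(r+1)/2$.

**Matrix-factorization landscapes.** Guarantees at small rank are known under restricted isometry or restricted strong convexity, given a low-rank target (Bhojanapalli et al., 2016; Kim et al., 2025; McRae and Zhang, 2026; Zhang et al., 2026). Such hypotheses require at least of order $rn$ measurements. We assume neither a lower bound on $M$ nor a low-rank target. Mei et al. (2017) showed that SOSPs of the factorized Max-Cut relaxation are optimal up to a relative error $O(1/r)$. One step in our proof of Theorem 2 is an estimate of that kind, which we then upgrade to exact optimality.

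**Random equations and random semidefinite programs.** Montanari and Subag (2024) solve $d-O(\sqrt{d\log d})$ rotation-invariant random polynomial equations on the sphere in $\mathbb R^d$, using negative curvature on the kernel of the Jacobian. Theorem 1(a) uses the same mechanism. Here it must hold uniformly over losses and over arbitrarily ill-conditioned factors.

The exponent $2/5$ was predicted nonrigorously for the ground-state rank of vector spin glasses (Hastings, 2000; Aspelmeier and Moore, 2004). For the related Max-Cut relaxation of a dense random graph, Bhardwaj and Narayanan (2026) prove a rank lower bound of order $(n/\log^3n)^{1/7}$. Our model is different, and we make no claim about theirs.

## 3 Setup and background

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. A *Gaussian* matrix has independent $N(0,1)$ entries. We take $m\le n$.

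In the NTK regime an update $X\in\mathbb R^{m\times n}$ changes the training outputs by $\mathcal AX$, where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^M$ is linear. As in Park (2026), $\mathcal A$ is Gaussian. The empirical risk is $F(\mathcal AX)$, where $F$ absorbs the labels and the pretrained outputs. A *loss* is any convex $C^2$ function $F:\mathbb R^M\to\mathbb R$ that is bounded below. Examples are cross-entropy and the squared error (MSE) $F(x)=\frac12\|x-y\|^2$. A factor $1/N$ in $F$ only rescales $\lambda$.

**LoRA.** For $u\in\mathbb R^{m\times r}$, $v\in\mathbb R^{n\times r}$ and $\lambda\ge0$, the LoRA and full fine-tuning objectives are
$$L_\lambda(u,v)=F(\mathcal A(uv^\top))+\tfrac\lambda2(\|u\|^2+\|v\|^2),\qquad \Psi_\lambda(X)=F(\mathcal AX)+\lambda\|X\|_*.$$
Put $z=-\nabla F(\mathcal A(uv^\top))$ and $R=\mathcal A^*z$. The point $(u,v)$ is stationary when
$$Rv=\lambda u,\qquad R^\top u=\lambda v.\tag{1}$$
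It is an SOSP when, in addition, for all $(a,b)$,
$$\nabla^2F\big[\mathcal A(av^\top+ub^\top)\big]+\lambda(\|a\|^2+\|b\|^2)-2\langle R,ab^\top\rangle\ge0,\tag{2}$$
where $\nabla^2F[\cdot]$ is the Hessian quadratic form.

For $\lambda>0$, (1) gives $u^\top u=v^\top v$. Hence, for every $\lambda\ge0$, a stationary point satisfies $\langle R,uv^\top\rangle=\lambda\|uv^\top\|_*$ and $L_\lambda(u,v)=\Psi_\lambda(uv^\top)$. We call it *fully optimal* if $uv^\top$ minimizes $\Psi_\lambda$, which is equivalent to $\|R\|_{\rm op}\le\lambda$. A fully optimal point minimizes $L_\lambda$, because $L_\lambda(u,v)\ge\Psi_\lambda(uv^\top)$ everywhere. A local minimizer of $L_\lambda$ is *spurious* if it does not minimize $L_\lambda$.

**Existing rank thresholds.** For $r\le m$, the rank-$r$ matrices form a manifold of dimension $d=r(m+n-r)$. Park's condition is $d>C^*M$. Both earlier analyses use the following known fact (Haeffele et al., 2014).

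**Lemma 1.** *An SOSP at which $u$ or $v$ has rank less than $r$ is fully optimal.*

*Proof.* Say $ue=0$ for a unit vector $e$, and take $(a,b)=(a_0e^\top,b_0e^\top)$ in (2). If $\lambda>0$, then $ve=0$ too, the first term vanishes, and $\|R\|_{\rm op}\le\lambda$ follows. If $\lambda=0$, the left side is affine in $b_0$, which forces $R=0$. ∎

## 4 Theoretical refinement

### 4.1 Without weight decay, the constant $C^*$ is one

The first term of (2) vanishes in directions that do not change the outputs to first order. Negative curvature in such a direction therefore works for every loss.

**Lemma 2 (Negative curvature).** *There is a universal $C$ with the following property. Let $r\le m$, $M<d$, and*
$$d-M\ge C\max\Big\{\sqrt{d\log n},\ \frac{nd}{mn-M}\Big\}.\tag{3}$$
*With probability at least $1-e^{-(d-M)}$, the following holds for all $u,v$ of rank $r$ and all unit $w\in\mathbb R^M$. If $W=\mathcal A^*w$ satisfies $Wv=0$ and $W^\top u=0$, then some $(a,b)$ has $\mathcal A(av^\top+ub^\top)=0$ and $\langle W,ab^\top\rangle>0$.*

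For the converse, let $\mathcal N=\{(uP,-vP^\top)\}$, where $P\in\mathbb R^{r\times r}$ is arbitrary if $\lambda=0$ and skew-symmetric if $\lambda>0$. This is the tangent space to the orbit of $(u,v)$ under the symmetry group of $L_\lambda$, which is $\mathrm{GL}(r)$ or $\mathrm O(r)$ respectively. At a stationary point it lies in the kernel of the Hessian. Call a rank-$r$ stationary point *nondegenerate* if the Hessian is positive definite on $\mathcal N^\perp$.

**Lemma 3 (Creating spurious minima).** *Fix $\lambda\ge0$ and $r<m$, and use the MSE. Let $\mathcal S$ be the set of maps $\mathcal A$ for which some label $y$ has a nondegenerate stationary point with $\|R\|_{\rm op}>\lambda$. For almost every $\mathcal A$ in the closure of $\mathcal S$, there is a nonempty open set of labels for which $L_\lambda$ has a spurious local minimizer.*

**Theorem 1 (Sharp constant).** *Let $\lambda=0$ and $1\le r\le m\le n$.*

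*(a) If $M<d$ and (3) holds, then with probability at least $1-e^{-(d-M)}$, simultaneously for all losses $F$, every SOSP of $L_0$ has $z=0$ and is fully optimal. For a universal $C'$, these hypotheses hold whenever*
$$M\le\Big(1-C'\sqrt{\log(2m)/m}\Big)\,r(m+n-r).$$

*(b) If $r<m$ and $M>r(m+n-r)$, then almost surely the MSE objective $L_0$ has a spurious local minimizer for a nonempty open set of labels.*

When $m\asymp n$ and $r\le m/2$, condition (3) asks only for $O(\sqrt{d\log n})$ more degrees of freedom than targets. For the MSE, part (a) says that every SOSP interpolates. For cross-entropy with one-hot labels, $\nabla F$ never vanishes, so every stationary point is a strict saddle. No Polyak–Łojasiewicz assumption is needed, and the labels may depend on the features. The proofs are in Appendix B.

### 4.2 A sharper threshold under weight decay

In Sections 4.2 and 4.3, $2\le m\le n\le\kappa m$, and $c,C>0$ denote constants that depend only on $\kappa$. Define
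$$\theta_i=i^{2/3}n^{-1/6},\qquad f_i(Z)=\frac1i\sum_{l\le i}\sigma_l(Z).$$

By (1), a rank-$r$ stationary point makes $\lambda$ a singular value of $R$ of multiplicity at least $r$. We show that (2) places this value very near the top of the spectrum, where $R$ cannot have so large a multiplicity. The first lemma ties the residual $z$ to a deterministic direction.

**Lemma 4 (Localization).** *Given a loss $F$ and $\lambda,E_+>0$, there is a unit vector $w_0$, not depending on $\mathcal A$, with the following property. If $\|\mathcal A^*w_0\|_{\rm op}<E_+$, then every nonzero stationary point of $L_\lambda$ has $\langle z,w_0\rangle>\lambda/E_+$. For the MSE with $y\ne0$, one has $w_0=y/\|y\|$.*

The next two lemmas describe the spectrum of $\mathcal A^*w$ at $w_0$ and near it.

**Lemma 5 (Spectral edge).** *Let $G$ be an $m\times n$ Gaussian matrix and $1\le j\le m$. Put $E_j=\sqrt m+\sqrt n+C_0\theta_j$ for a suitable $C_0=C_0(\kappa)>0$. With probability at least $1-Ce^{-cj}$,*
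$$c\theta_i\le E_j-f_i(G)\le C(\theta_i+\theta_j)\qquad\text{for all }1\le i\le m.$$

**Lemma 6 (Uniform deviation).** *Fix a unit $w_0$, an index $i\le m$ and $M'\ge M$. With probability at least $1-Ce^{-M'}$, every unit $w$ satisfies*
$$|f_i(\mathcal A^*w)-f_i(\mathcal A^*w_0)|\le\frac{\sqrt n}{100}\|w-w_0\|^2+\beta_i,\qquad \beta_i=C\min\Big\{\frac{M'}{i\sqrt n},\sqrt{\frac{M'}i}\Big\}.$$

The last lemma bounds the Jacobian from below.

**Lemma 7 (Conditioning).** *Let $k\le m$ and $M\le ckn$. With probability at least $1-Ce^{-ckn}$, the following holds for every $U\in\mathbb R^{m\times k}$ with orthonormal columns $u_i$. If some unit $w$ has $\|(\mathcal A^*w)^\top u_i\|\ge\sqrt m+0.9\sqrt n$ for all $i$, then $\|U^\top\mathcal A^*\zeta\|\ge\sqrt{kn}/4$ for every unit $\zeta$.*

**Theorem 2 (Threshold with weight decay).** *Fix $\lambda>0$ and a loss $F$, both independent of $\mathcal A$. If*
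$$r\ge C\big(1+M^{3/5}n^{-1/5}\big),$$
*then with probability at least $1-Ce^{-cr}$ every SOSP of $L_\lambda$ has rank less than $r$ and is fully optimal.*

In particular, for $M=O(n^{1/3})$ a bounded rank gives any prescribed success probability below one. The proofs are in Appendix C.

### 4.3 A matching lower bound

With weight decay, a rank that is too small for one label produces spurious minima for others.

**Lemma 8.** *Fix $\lambda>0$ and $r\ge1$, and use the MSE. If for some label all minimizers of $\Psi_\lambda$ have rank greater than $r$, then $\mathcal A$ lies in the closure of the set $\mathcal S$ of Lemma 3.*

**Theorem 3 (Sharpness).** *Use the MSE, and let $\lambda>0$ and $M\le cn^2$. Each of the following holds with probability at least $1-Ce^{-cr_\star}$.*

*(a) For a fixed label with $\|y\|\ge4\lambda/\sqrt n$, every minimizer of $\Psi_\lambda$ has rank greater than $cr_\star$. Hence no stationary point is fully optimal when $r\le cr_\star$.*

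*(b) For each $1\le r\le cr_\star$, there is a nonempty open set of labels for which $L_\lambda$ has a spurious local minimizer.*

Some condition on $y$ is needed in (a), since $X=0$ is optimal once $\lambda\ge\|\mathcal A^*y\|_{\rm op}$, and this norm is of order $\sqrt n\|y\|$.

Take $m=n$, $M=\lceil\sqrt n\rceil$ and $r=1$. Then $d/M\to\infty$ and $r_\star\sim n^{1/10}$. By (b), with probability tending to one, a set of labels of positive measure has spurious local minima. Thus Theorem 1 of Park (2026) fails for every $\lambda>0$, whatever the value of $C^*$. The proofs are in Appendix D.

## 5 Limitations

All results concern the linearized model with Gaussian features, and Park (2026) reports that real transformer Jacobians are far from Gaussian. Our constants are not explicit, so the theorems do not prescribe a rank for a given network. We report no experiments.

Theorems 2 and 3 assume a bounded aspect ratio, and Theorem 2 assumes labels independent of the features. For a fixed MSE label, they determine up to constants the rank at which all SOSPs become fully optimal. Two finer questions remain open. One is whether spurious minima typically exist for a *fixed* label when $M/n\ll r\ll r_\star$, since the labels in Theorem 3(b) depend on $\mathcal A$. The other is the rank needed under weight decay for all labels simultaneously.

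## 6 Conclusion

With Gaussian features, LoRA has two different rank thresholds. Without weight decay, the landscape becomes benign essentially when the degrees of freedom exceed the number of targets. With weight decay, the rank needed to match full fine-tuning is of order $(KN)^{3/5}n^{-1/5}$, and it is set by the spacing of singular values at the spectral edge.

## References

- T. Aspelmeier, M. A. Moore. Generalized Bose–Einstein phase transition in large-$m$ component spin glasses. *Phys. Rev. Lett.*, 2004.
- A. Bhardwaj, V. Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324, 2026.
- S. Bhojanapalli, B. Neyshabur, N. Srebro. Global optimality of local search for low rank matrix recovery. *NeurIPS*, 2016.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- N. Boumal, V. Voroninski, A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.
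- I. Dumitriu, A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 2002.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- B. Haeffele, E. Young, R. Vidal. Structured low-rank matrix factorization. *ICML*, 2014.
- M. B. Hastings. Ground state and spin glass phase of the large $N$ infinite range spin glass via supersymmetry. *J. Stat. Phys.*, 2000.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- U. Jang, J. D. Lee, E. K. Ryu. LoRA training in the NTK regime has no spurious local minima. *ICML*, 2024.
- J. Kim, J. Kim, E. K. Ryu. LoRA training provably converges to a low-rank global minimum or it fails loudly. *ICML*, 2025.
- M. Ledoux, B. Rider. Small deviations for beta ensembles. *Electron. J. Probab.*, 2010.
- A. D. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
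- S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- A. Montanari, E. Subag. On Smale's 17th problem over the reals. arXiv:2405.01735, 2024.
- L. Nguyen-Chi, Q. Nguyen, T. Nguyen-Cung, B. T. Nguyen. How finite-rank bottlenecks shape the low-rank adaptation landscape. arXiv:2610.23343, 2026.
- J. Park. Rethinking the rank threshold for LoRA fine-tuning. arXiv:2605.03724, 2026.
- G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.
- U. Pinkall. Curvature properties of taut submanifolds. *Geom. Dedicata*, 1986.
- J. Ramírez, B. Rider, B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.*, 2011.
- G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.*, 2006.
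- C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- B. Zhang, C. Fang, X. Ma, J. Teng, Z. Ma. A fine-grained analysis of the LoRA fine-tuning landscape with implications for data selection. arXiv:2610.06542, 2026.

## Appendix A. Standard tools

Auxiliary notation in the appendices is local to each proof. Facts (T1) and (T2) are in Vershynin (2018).

**(T1) Concentration and nets.** An $L$-Lipschitz function of a Gaussian matrix exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. An $a\times b$ Gaussian matrix has expected spectral norm at most $\sqrt a+\sqrt b$. A subset of a ball of radius $s$ in $\mathbb R^p$ contains an $\eta$-net of at most $(1+2s/\eta)^p$ points.

**(T2) Dudley's bound.** Let $X_w$ be a continuous process on a subset of a ball of radius $\delta$ in $\mathbb R^M$. Suppose $\mathbb P(|X_w-X_{w'}|>sL\|w-w'\|)\le2e^{-s^2/2}$ for all $s>0$. For $t\ge\sqrt M$, we have $\sup|X_w-X_{w'}|\le C_1L\delta t$ with probability at least $1-2e^{-t^2}$, where $C_1$ is universal.

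**(T3) Gordon's inequality** (Gordon, 1985). Let $X_{st}$ and $Y_{st}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb EX_{st}X_{s't'}\ge\mathbb EY_{st}Y_{s't'}$, with equality when $s=s'$. Then $\mathbb E\min_s\max_tX_{st}\ge\mathbb E\min_s\max_tY_{st}$.

**(T4) Gaussian min–max theorem** (due to Gordon; see Thrampoulidis et al., 2015). Let $B\in\mathbb R^{p\times q}$, $g\in\mathbb R^p$ and $g'\in\mathbb R^q$ be independent and Gaussian. For compact $\mathcal K\subset\mathbb R^q$,
$$\mathbb P\Big(\min_{x\in\mathcal K}\|Bx\|<t\Big)\le2\,\mathbb P\Big(\min_{x\in\mathcal K}\big(\|g\|\|x\|-\langle g',x\rangle\big)\le t\Big).$$

**(T5) Spherical sections.** A quadratic form on $\mathbb R^s$ is a multiple of $\|x\|^2$ on some subspace of dimension $\lceil s/2\rceil$. To see this classical fact, for each $i\le\lceil s/2\rceil$ take a unit vector in the span of eigenvectors $i$ and $s+1-i$ at which the form equals eigenvalue number $\lceil s/2\rceil$.

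**(T6) Small singular values.** Let $\Gamma$ be an $a\times b$ Gaussian matrix with $a,b\le n^2$. For $0\le i<\min(a,b)$,
$$\mathbb P\big(\sigma_{i+1}(\Gamma)\le n^{-4}\big)\le n^{-(a-i)(b-i)}.$$

*Proof.* Assume $a\le b$ and put $p=a-i$. On this event, $\|\Gamma^\top x\|\le n^{-4}\|x\|$ on a $p$-dimensional subspace. By choosing a minor of maximal modulus, we obtain a basis of it that is the identity on some $p$ coordinates and has all entries in $[-1,1]$. Each of the corresponding $p$ rows of $\Gamma$ is then within $n^{-3}$ of the span of the other $i$ rows. Given those $i$ rows, this has probability at most $n^{-3p(b-i)}$. There are at most $n^{2p}$ choices of coordinates. ∎

## Appendix B. Proofs for the threshold without weight decay (Section 4.1)

### B.1 Proof of Lemma 2

Put $k=d-M$, $h=mn-M\ge k$ and $j=\lfloor\min(k,h/n)/100\rfloor$. With $C$ the constant in (3), that condition gives
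$$n\ge h/n\ge C,\qquad k\ge C,\qquad jk\ge Cd/200,\qquad k^2\ge C^2d\log n.\tag{4}$$
We may therefore treat $n$ and $k$ as large. By (T1), a Gaussian matrix with both sides at most $n^2$ has spectral norm at most $n^2$, except with probability $e^{-n^4/4}$.

**Step 1: The range of $\mathcal A^*$ avoids low rank.** We claim that, except with probability $4n^{-h/2}$,
$$\|\mathcal A\|_{\rm op}\le n^2\qquad\text{and}\qquad\sigma_{4j}(\mathcal A^*w)\ge n^{-9}\ \text{ for all unit }w.\tag{5}$$

The range of $\mathcal A^*$ has the law of the kernel of an $h\times mn$ Gaussian matrix $\Gamma$. A unit-norm matrix of rank at most $4j$ can be written $PQ^\top$, where $P$ has $4j$ orthonormal columns and $\|Q\|=1$. These matrices therefore have an $n^{-4}$-net of size at most $n^{50jn}\le n^{h/2}$. Each net point $Y$ has $\|\Gamma Y\|\ge1/n$, except with probability $n^{-h}$. If all of them do and $\|\Gamma\|_{\rm op}\le n^2$, then every $Y$ of rank at most $4j$ is at distance at least $n^{-4}\|Y\|$ from $\ker\Gamma$.

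By (T6), $\sigma_M(\mathcal A)\ge n^{-4}$ except with probability $n^{-h}$. The best rank-$4j$ approximation $Y$ of $W=\mathcal A^*w$ then has $\|Y\|\ge n^{-9/2}$. Hence $\sqrt n\,\sigma_{4j}(W)\ge\|W-Y\|\ge n^{-17/2}$, which proves the claim.

**Step 2: A compact family of quadratic forms.** Let $\vartheta=(w,U,V,S)$, where $w$ is a unit vector, $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have orthonormal columns, and $S\in\mathbb R^{r\times r}$ has $\|S\|_{\rm op}=1$. Let $\Pi$ be the orthogonal projection onto the $d$-dimensional space $T=\{aV^\top+Ub^\top\}$. Put $W=\mathcal A^*w$ and $W_\perp=(I-UU^\top)W(I-VV^\top)$. For $Z\in\mathbb R^{m\times n}$ define
$$q(Z)=\langle W_\perp,ZVSU^\top Z\rangle,\qquad JZ=(I-ww^\top)\mathcal A\Pi Z,\qquad H_\vartheta(Z)=q(Z)+n^{63}\|JZ\|^2.$$
Write $\Lambda(\vartheta)$ for the $M$-th largest eigenvalue of $H_\vartheta$.

Suppose that $(u,v,w)$ violates the conclusion of the lemma. Write $u=UB_1$ and $v=VB_2$, and let $S$ be the normalized positive multiple of $(B_1B_2^\top)^{-1}$. Since $W=W_\perp$, we have $J=\mathcal A\Pi$, and $q(av^\top+ub^\top)$ is a positive multiple of $\langle W,ab^\top\rangle$. Also $q(Z)=q(\Pi Z)$. Thus $H_\vartheta\le0$ on $\ker J$, which has codimension at most $M-1$. It follows that $\Lambda(\vartheta)\le0$.

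In Steps 3 and 4 we prove, for each fixed $\vartheta$ and a universal $c>0$, that
$$\mathbb P\Big(\|W\|_{\rm op}\le n^2,\ \sigma_{4j}(W_\perp)\ge n^{-10},\ \Lambda(\vartheta)<n^{-51}\Big)\le3n^{-jk/4}+2e^{-ck^2}.\tag{6}$$
Condition on a $W$ satisfying the first two inequalities. The restriction $J|_T$ is an $(M-1)\times d$ Gaussian matrix independent of $W$.

**Step 3: Positive directions in the kernel.** We show that $q(Z)\ge n^{-50}\|Z\|^2$ on a $j$-dimensional subspace of $\ker J\cap T$, except with probability $2n^{-jk/4}+2e^{-ck^2}$.

This kernel is a uniformly random $(k+1)$-dimensional subspace of $T$. It therefore suffices to prove the claim for the range of a Gaussian map $\Xi:\mathbb R^k\to T$. Use block coordinates $(Z_{11},Z_{12},Z_{21})$ on $T$, adapted to $U$ and $V$. Then
$$q(Z)=\langle Z_{12},\mathcal DZ_{21}\rangle,\qquad\mathcal DZ_{21}=S^\top Z_{21}^\top W_{22}.$$
The singular values of $\mathcal D$ are the products $\sigma_i(S)\sigma_l(W_\perp)$. Hence $q(\Xi x)=\langle\Xi_{12}x,Bx\rangle$, where $B=\mathcal D\Xi_{21}$ is independent of $\Xi_{12}$.

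Project $\Xi_{21}$ onto the top $4j$ right singular directions of $\mathcal D$ and apply (T6). This gives $\sigma_{2j}(B)\ge n^{-14}$, except with probability $n^{-jk}$. Condition on such a $B$. At the end we also discard the event $\|\Xi\|_{\rm op}>n^2$, of probability at most $e^{-k^2/4}$. It then suffices to find a $j$-dimensional subspace on which $q(\Xi x)\ge n^{-46}\|x\|^2$.

*Case 1: $\sigma_{\lceil k/2\rceil}(B)\ge n^{-46}$.* By (T5), there is a subspace of dimension $l=\lceil k/4\rceil$ on which $B$ is $s$ times an isometry, with $s\ge n^{-46}$. On it, $q(\Xi x)=s\,x^\top\Gamma x$ for an $l\times l$ Gaussian matrix $\Gamma$.

Take a $10$-Lipschitz function $\varphi$ with $\mathbf 1_{[0.2,\infty)}\le\varphi\le\mathbf 1_{[0.1,\infty)}$. The function $\operatorname{tr}\varphi\big((\Gamma+\Gamma^\top)/(2\sqrt l)\big)$ is $10$-Lipschitz in $\Gamma$, by the Hoffman–Wielandt inequality. Its mean is at least $l/3$ for large $l$, by Wigner's semicircle law on $[-\sqrt2,\sqrt2]$. By (T1), except with probability $e^{-ck^2}$, the symmetric part of $\Gamma$ has at least $l/4\ge j$ eigenvalues of size at least $0.1\sqrt l\ge1$, all positive. Their eigenvectors give the subspace.

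*Case 2: $\sigma_{\lceil k/2\rceil}(B)<n^{-46}$.* Let $\mathcal V_1$ be spanned by the top $2j$ right singular vectors of $B$, and $\mathcal V_0$ by the bottom $\lfloor k/2\rfloor$. Consider the pairing $\langle\Xi_{12}x_0,Bx_1\rangle$ on $\mathcal V_0\times\mathcal V_1$. Its matrix is a diagonal matrix with entries at least $n^{-14}$, times a $2j\times\lfloor k/2\rfloor$ Gaussian matrix. By (T6), it has $j$ singular values at least $n^{-18}$, except with probability $n^{-jk/4}$.

Let $(x_0^i,x_1^i)$ be the corresponding singular pairs. For a unit $\alpha\in\mathbb R^j$, put $x_0=\sum\alpha_ix_0^i$, $x_1=\sum\alpha_ix_1^i$ and $x=x_0+tx_1$, with $t=n^{-25}$. Since $\|B\|_{\rm op}\le n^4$,
$$q(\Xi x)=t\langle\Xi_{12}x_0,Bx_1\rangle+t^2\langle\Xi_{12}x_1,Bx_1\rangle+\langle\Xi_{12}x,Bx_0\rangle\ge n^{-43}-3n^{-44}\ge n^{-46}\|x\|^2.$$

**Step 4: Positive directions outside the kernel.** If $j\ge M$, Step 3 already gives (6). Otherwise, (T6) gives $\sigma_{M-j}(J)\ge n^{-4}$, except with probability $n^{-jk}$. Let $Z_0$ lie in the subspace from Step 3, and let $Z_1$ lie in the span of the top $M-j$ right singular vectors of $J$. These two spaces are orthogonal, and $q$ has norm at most $n^2$. Hence
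$$H_\vartheta(Z_0+Z_1)\ge n^{-50}\|Z_0\|^2-2n^2\|Z_0\|\|Z_1\|+(n^{55}-n^2)\|Z_1\|^2\ge\tfrac12n^{-50}\|Z_0+Z_1\|^2.$$
This holds on a space of dimension $M$, which proves (6).

**Step 5: Union bound.** The parameters $\vartheta$ lie in a ball of radius $n$ in dimension $M+r(m+n)+r^2\le4d$. They have an $n^{-120}$-net of size at most $n^{500d}$. By (4), the probability that the event in (6) occurs at some net point is at most $n^{-d}$ when $C$ is large.

On (5), the maps $\vartheta\mapsto W_\perp$ and $\vartheta\mapsto H_\vartheta$ are Lipschitz in spectral norm, with constants $O(n^2)$ and $O(n^{67})$. A violating triple gives a $\vartheta$ with $\sigma_{4j}(W_\perp)\ge n^{-9}$ and $\Lambda(\vartheta)\le0$. The event in (6) then occurs at the nearest net point. The total failure probability is at most $4n^{-h/2}+n^{-d}\le e^{-k}$. ∎

### B.2 Proof of Lemma 3

We shrink the stationary point until its Hessian degenerates, and then examine the cubic term. The idea comes from the proof that taut submanifolds are Dupin (Pinkall, 1986).

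**Step 1: Reduction to a perturbation.** Let $\mathcal T$ be the set of pairs $(\mathcal A,y)$ for which $L_\lambda$ has a spurious local minimizer. Let $\Omega$ be the projection of the interior of $\mathcal T$ to the first coordinate. By the Tarski–Seidenberg theorem, $\Omega$ is semialgebraic. Hence $\overline\Omega\setminus\Omega$ has positive codimension, and so has measure zero (Bochnak et al., 1998, Chapter 2). It suffices to prove $\mathcal S\subset\overline\Omega$.

A nondegenerate stationary point is a local minimizer, and it persists under small changes of $(\mathcal A,y)$. This follows from the implicit function theorem on the slice $(u,v)+\mathcal N^\perp$, whose images under the symmetry group fill a neighborhood of $(u,v)$. So a pair $(\mathcal A,y)$ with a nondegenerate spurious minimizer is interior to $\mathcal T$.

**Step 2: The degenerate scale.** Let $\mathcal A\in\mathcal S$, with stationary point $Y=(u,v)$ and residual $z$. Define
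$$J(a,b)=\mathcal A(av^\top+ub^\top),\qquad Q(a,b)=\lambda(\|a\|^2+\|b\|^2)-2\langle R,ab^\top\rangle.$$
For $t>0$, the point $\sqrt t\,Y$ is stationary for the label $y_t=z+t\mathcal A(uv^\top)$. Its Hessian is $H_t=t\|J\cdot\|^2+Q$.

Each $H_t$ has $\mathcal N$ in its kernel. The form $H_1$ is positive definite on $\mathcal N^\perp$, while $H_0=Q$ takes negative values because $\|R\|_{\rm op}>\lambda$. So there is $t_0\in(0,1)$ such that $\sqrt t\,Y$ is nondegenerate for $t>t_0$, and $H_{t_0}$ has a nonzero kernel vector $D=(a,b)\in\mathcal N^\perp$. Since $H_1(D)>0$, we have $JD\ne0$ and $Q(D)<0$.

Let $\xi$ be the component of $JD$ orthogonal to $z$. We claim $\xi\ne0$. By (1), $J^*z=\lambda Y$ and $Y$ lies in the kernel of $Q$. If $JD=\alpha z$, then $0=H_{t_0}(D,Y)=t_0\alpha\lambda\|Y\|^2$, so $\alpha\lambda=0$. This gives $\|JD\|^2=\alpha\lambda\langle Y,D\rangle=0$, a contradiction.

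Let $T=\{a'v^\top+ub'^\top\}$, and let $Z$ be the component of $ab^\top$ orthogonal to $T$. By (1), the component of $R$ in $T$ has spectral norm $\lambda$. Therefore $0>Q(D)\ge-2\langle R,Z\rangle$, and so $Z\ne0$.

**Step 3: The cubic term.** Put $\mathcal A_\eta=\mathcal A+\eta\,\xi\langle Z,\cdot\rangle$. This map agrees with $\mathcal A$ on $T$, and $\mathcal A_\eta^*z=R$. Hence the points $\sqrt t\,Y$ remain stationary for $y_t$, with the same Hessians.

For the label $y_{t_0}$, the objective along the line $\sqrt{t_0}\,Y+sD$ is a polynomial in $s$ with no linear or quadratic term. Its cubic coefficient is
$$\sqrt{t_0}\,\big(\langle JD,\mathcal A(ab^\top)\rangle+\eta\|\xi\|^2\|Z\|^2\big),$$
which vanishes for only one $\eta$. For any other $\eta$, some point on this line has a strictly smaller objective than $\sqrt{t_0}\,Y$. By continuity, that point also beats $\sqrt t\,Y$ for the label $y_t$ when $t$ is slightly larger than $t_0$. Then $\sqrt t\,Y$ is nondegenerate and spurious, so $\mathcal A_\eta\in\Omega$. Letting $\eta\to0$ gives $\mathcal A\in\overline\Omega$. ∎

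### B.3 Proof of Theorem 1

(a) Since $M<mn$, the map $\mathcal A^*$ is injective almost surely. An SOSP with $z\ne0$ then has $R\ne0$, so $u$ and $v$ have rank $r$ by Lemma 1. Lemma 2, applied with $w=z/\|z\|$, contradicts (2).

For the last sentence, suppose $M\le(1-\epsilon)d$. Then $mn-M\ge\epsilon mn$. Since $d\ge n$, the maximum in (3) is at most $d\max\{\sqrt{\log(2m)/m},\,1/(\epsilon m)\}$. So (3) holds for $\epsilon=C'\sqrt{\log(2m)/m}$.

(b) Fix $u,v$ of rank $r$ and let $T=\{av^\top+ub^\top\}$. Since $d<\min(M,mn)$, almost surely $\mathcal A$ is injective on $T$ and its range contains some $z\ne0$ orthogonal to $\mathcal A(T)$. For the label $y=\mathcal A(uv^\top)+z$, the point $(u,v)$ is stationary with $R\ne0$. The first term of (2) is positive definite on $\mathcal N^\perp$, so the point is nondegenerate if $z$ is taken small. Thus $\mathcal A\in\mathcal S$, and Lemma 3 applies. ∎

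## Appendix C. Proofs for the threshold with weight decay (Section 4.2)

### C.1 Proof of Lemma 4

Let $\varrho=\lambda/E_+$, let $x_0$ minimize $F(x)+\varrho\|x\|$, and put $z_0=-\nabla F(x_0)$. Then $\|z_0\|\le\varrho$, and $z_0=\varrho x_0/\|x_0\|$ if $x_0\ne0$. Choose a unit $w_0$ with $z_0=\|z_0\|w_0$. For the MSE, $z_0$ is a positive multiple of $y$.

At a nonzero stationary point, $X=uv^\top$ is nonzero. Monotonicity of $\nabla F$ gives $\langle z_0-z,\mathcal AX-x_0\rangle\ge0$. Therefore
$$\langle z-z_0,x_0\rangle\ge\langle z-z_0,\mathcal AX\rangle\ge\big(\lambda-\|\mathcal A^*z_0\|_{\rm op}\big)\|X\|_*>0.$$
Hence $x_0\ne0$, and dividing by $\|x_0\|$ gives $\langle z,w_0\rangle>\varrho$. ∎

### C.2 Proof of Lemma 5

We follow the quadratic-form method of Ramírez, Rider and Virág (2011) and Ledoux and Rider (2010). By bidiagonalization (Dumitriu and Edelman, 2002), the singular values of $G$ have the law of the $m$ largest eigenvalues of a symmetric tridiagonal $2m\times2m$ matrix $Y$. Its diagonal is zero, and its off-diagonal entries $t_1,\dots,t_{2m-1}$ are independent, with $t_{2i-1}\sim\chi_{n-i+1}$ and $t_{2i}\sim\chi_{m-i}$.

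Put $E=\sqrt m+\sqrt n$, $\bar t_s=\mathbb Et_s$, $\bar t_0=\bar t_{2m}=0$, $(\nabla x)_s=x_{s+1}-x_s$ for $1\le s<2m$, and
$$\mathcal E(x)=\sqrt n\,\|\nabla x\|^2+n^{-1/2}\sum_{s=1}^{2m}s\,x_s^2.$$

**Step 1: The mean.** We have
$$E\|x\|^2-x^\top(\mathbb EY)x=\sum_s(E-\bar t_{s-1}-\bar t_s)x_s^2+\sum_s\bar t_s(\nabla x)_s^2.\tag{7}$$
The bounds $\max(\sqrt{p-1},\sqrt{p/2})\le\mathbb E\chi_p\le\sqrt p$ show that $E-\bar t_{s-1}-\bar t_s$ is at least $s/(8\sqrt n)$ for all $s$, and at most $2s/\sqrt m$ for $s\ge2$. They also give $\bar t_s\le\sqrt n$ for all $s$, and $\bar t_s\ge\sqrt m/2$ for $1\le s\le m$. For $s>m$,
$$\sqrt n(\nabla x)_s^2\le2\kappa n^{-1/2}\big(sx_s^2+(s+1)x_{s+1}^2\big).$$
So (7) is at least $2c_1\mathcal E(x)$ for some $c_1=c_1(\kappa)>0$. It is at most $C\mathcal E(x)$ when $x_1=0$.

**Step 2: The noise.** Each $\nu_s=t_s-\bar t_s$ is a centered $1$-Lipschitz function of a Gaussian vector, so $\mathbb Ee^{\alpha\nu_s}\le e^{\alpha^2/2}$. Let $\ell=\lceil(m/j)^{1/3}\rceil$. Split $\{1,\dots,2m-1\}$ into consecutive blocks $I_1,I_2,\dots$ with lengths in $[\ell,2\ell]$. Let $S_p$ be the largest modulus of a sum of the $\nu_s$ over a subinterval of $I_p$.

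Fix a small $\eta=\eta(\kappa)>0$. Doob's maximal inequality gives $\mathbb P\big(S_p^2>\eta\ell(j+p)\big)\le2e^{-\eta(j+p)/16}$. So, with probability at least $1-Ce^{-cj}$, we have $S_p^2\le\eta\ell(j+p)$ for all $p$.

Let $\|x\|_{(p)}$ be the Euclidean norm over $I_p\cup(I_p+1)$, and $\|\nabla x\|_{(p)}$ the norm over $I_p$. Sum by parts, starting from the index in $I_p$ where $|x_sx_{s+1}|$ is smallest. This gives
$$2\Big|\sum_{s\in I_p}\nu_sx_sx_{s+1}\Big|\le2S_p\Big(\frac{\|x\|_{(p)}^2}{\ell}+2\|x\|_{(p)}\|\nabla x\|_{(p)}\Big)\le c_1\sqrt n\|\nabla x\|_{(p)}^2+\Big(\frac{\sqrt n}{\ell^2}+\frac{CS_p^2}{\sqrt n}\Big)\|x\|_{(p)}^2.$$
Both $\sqrt n/\ell^2$ and $\ell j/\sqrt n$ are $O(\theta_j)$. Also $\ell p\le\ell+s$ for $s\in I_p\cup(I_p+1)$, and each $s$ belongs to at most two such sets. Summing over $p$, with $\eta$ small enough, yields
$$|x^\top(Y-\mathbb EY)x|\le c_1\mathcal E(x)+C\theta_j\|x\|^2.$$
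Combining this with Step 1,
$$c_1\mathcal E(x)-C\theta_j\|x\|^2\le E\|x\|^2-x^\top Yx\le C\mathcal E(x)+C\theta_j\|x\|^2,\tag{8}$$
where the upper bound requires $x_1=0$.

**Step 3: Min–max.** For $i\ge2$, let $\ell'=\lceil(m/i)^{1/3}\rceil$. Require $x$ to sum to zero on each of the first $i-1$ blocks of $\ell'$ consecutive coordinates. Within such a block, $\|x\|\le\ell'\|\nabla x\|$. So on this subspace, which has codimension $i-1$,
$$\mathcal E(x)\ge\min\big\{\sqrt n/\ell'^2,\ (i-1)\ell'/\sqrt n\big\}\|x\|^2\ge c\theta_i\|x\|^2.$$

In the other direction, let $L=\lfloor i^{2/3}m^{1/3}\rfloor+1$. For $a=1,\dots,i$, take the vector equal to $\sin(\pi a(s-1)/L)$ for $s\le L+1$ and to zero afterwards. On the span of these $i$ vectors, $x_1=0$ and $\|\nabla x\|\le(\pi i/L)\|x\|$. Hence $\mathcal E(x)\le C\theta_i\|x\|^2$ there.

By (8) and the Courant–Fischer theorem,
$$c\theta_i-C\theta_j\le E-\sigma_i(G)\le C(\theta_i+\theta_j).$$
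For $i=1$ the lower bound follows from $\mathcal E\ge0$ and $\theta_1\le\theta_j$. Now add $C_0\theta_j$ and average over the first $i$ indices. ∎

### C.3 Proof of Lemma 6

The increment bound is Schechtman's (2006) argument. The function $f_i$ is a norm, and $f_i(Z)\le\|Z\|/\sqrt i$. For unit $w,w'$, the matrices $P=\mathcal A^*(w+w')/2$ and $Q=\mathcal A^*(w-w')/2$ are independent. Given $P$, the difference $f_i(P+Q)-f_i(P-Q)$ is odd in $Q$, so it has mean zero. It is a $\|w-w'\|/\sqrt i$-Lipschitz function of a Gaussian matrix. Hence (T2) applies to $f_i(\mathcal A^*w)$ with $L=i^{-1/2}$.

For $p\ge0$ put $\delta_p=2^p\cdot400C_1\sqrt{M'/(in)}$. Apply (T2) on the cap $\|w-w_0\|\le\min(\delta_p,2)$ with $t=2^p\sqrt{M'}$. The failure probabilities sum to at most $Ce^{-M'}$.

If $\|w-w_0\|\le\delta_0$, the deviation is at most $C_1\min(\delta_0,2)\sqrt{M'/i}\le\beta_i$. If $\delta_{p-1}<\|w-w_0\|\le\delta_p$, it is at most $C_14^p\delta_0\sqrt{M'/i}=\sqrt n\,\delta_{p-1}^2/100$. ∎

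### C.4 Proof of Lemma 7

**Step 1: A Gaussian comparison.** For independent $m\times n$ Gaussian matrices $Z,Z'$, we claim
$$\mathbb E\max_{\|x\|=1}\big(\|Z'^\top x\|-\|Z^\top x\|\big)\le\sqrt{2m}.\tag{9}$$
For unit $x,a,b$ and independent Gaussian $\gamma,g,h,h'$, consider the processes
$$x^\top Zb-x^\top Z'a+\sqrt2\gamma\qquad\text{and}\qquad\sqrt2\langle g,x\rangle+\langle h,b\rangle-\langle h',a\rangle.$$
The first covariance minus the second is $(1-\langle x,x'\rangle)(2-\langle a,a'\rangle-\langle b,b'\rangle)$. This is nonnegative and vanishes when $x=x'$. Applying (T3) with $s=(x,a)$ and $t=b$ gives (9).

**Step 2: Uniformity.** Define the seminorm $\phi_U(Z)=\frac1k\sum_i\|Z^\top u_i\|$, which satisfies $\phi_U(Z)\le\|U^\top Z\|/\sqrt k$. For unit $w,\zeta$, put
$$H(w,\zeta)=\max_U\big[\phi_U(\mathcal A^*w)-\sqrt2\,\phi_U(\mathcal A^*\zeta)\big].$$
Write $\mathcal A^*w=\alpha Z+\alpha'Z'$, where $Z=\mathcal A^*\zeta$, the matrix $Z'$ is Gaussian and independent of $Z$, and $\alpha^2+\alpha'^2=1$. Then
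$$\phi_U(\mathcal A^*w)\le\sqrt2\,\phi_U(Z)+|\alpha'|\big(\phi_U(Z')-\phi_U(Z)\big),$$
so $\mathbb EH(w,\zeta)\le\sqrt{2m}$ by (9).

Both $H(w,\zeta)$ and $\max_U\phi_U(\mathcal A^*w)$ are $3/\sqrt k$-Lipschitz in $\mathcal A$, and the latter has mean at most $2\sqrt n$. Take a $\frac1{200}$-net of the unit sphere of $\mathbb R^M$. Since $M\le ckn$, (T1) shows that, with probability at least $1-Ce^{-ckn}$, all net points satisfy
$$H(w,\zeta)\le\sqrt{2m}+\sqrt n/20,\qquad\max_U\phi_U(\mathcal A^*w)\le3\sqrt n.$$
The second quantity is a seminorm in $w$, so it is at most $4\sqrt n$ on the whole sphere. Consequently $H\le\sqrt{2m}+\sqrt n/10$ everywhere.

Under the hypothesis of the lemma, this gives
$$\sqrt2\,\phi_U(\mathcal A^*\zeta)\ge0.8\sqrt n-(\sqrt2-1)\sqrt m\ge0.38\sqrt n.$$
Hence $\|U^\top\mathcal A^*\zeta\|\ge\sqrt{kn}/4$. ∎

### C.5 Proof of Theorem 2

By Lemma 1, it suffices to exclude SOSPs of rank $r$, so we may assume $r\le m$. Let $\epsilon=\epsilon(\kappa)>0$ be small. The constants in Steps 1–5 do not depend on $\epsilon$. Put
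$$k=\lceil r/2\rceil,\qquad j=\lceil\epsilon k\rceil,\qquad p=\lceil\epsilon m\rceil,\qquad M'=j^{5/3}n^{1/3}=j\sqrt n\,\theta_j.$$
Choose the constant in the theorem so large that $k\ge1/\epsilon$ and $j\ge r_\star$. Then $j\le2\epsilon k$, $j\le p\le2\epsilon m$, and
$$M\le M'\le(2\epsilon)^{5/3}kn.$$
For small $\epsilon$, this gives $M\le kp$ and the hypothesis of Lemma 7.

Take $w_0$ from Lemma 4 with $E_+=E_j$, and let $G=\mathcal A^*w_0$. We work on the events of Lemma 5, Lemma 7, and Lemma 6 for $i\in\{1,j,k,p,2p\}$. Their intersection has probability at least $1-Ce^{-cj}$, which is the claimed bound once $\epsilon$ is fixed. Suppose that $(u,v)$ is an SOSP of rank $r$.

**Step 1: Normalization.** Put
$$w=z/\|z\|,\qquad W=\mathcal A^*w,\qquad\mu=\lambda/\|z\|,\qquad\delta=\|w-w_0\|,\qquad\Delta=E_j-\mu.$$
Lemma 4 gives $\mu<E_j\langle w,w_0\rangle=E_j(1-\delta^2/2)$. Hence
$$\sqrt n\,\delta^2\le E_j\delta^2\le2\Delta.\tag{10}$$
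Let $g_i=E_j-f_i(W)$. For $i\in\{j,k,p,2p\}$ we have $\beta_i\le C\theta_j$, so Lemmas 5 and 6 give
$$c\theta_i-C\theta_j-\Delta/50\le g_i\le C\theta_i+\Delta/50.\tag{11}$$

Apply (T5) to $u^\top u=v^\top v$. This gives $O\in\mathbb R^{r\times k}$ with orthonormal columns and $s>0$ such that $U=uO/s$ and $V=vO/s$ have orthonormal columns. By (1), $WV=\mu U$ and $W^\top U=\mu V$.

For $D=(a,b)\in\mathbb R^{m\times k}\times\mathbb R^{n\times k}$, define $JD=\mathcal A(aV^\top+Ub^\top)$. Using the direction $(aO^\top,bO^\top)$ in (2), we get
$$2\langle W,ab^\top\rangle\le\mu\|D\|^2\qquad\text{whenever }JD=0.\tag{12}$$

**Step 2: A first bound on $\Delta$.** If $W$ had $p+1$ singular values above $\mu$, the inequality in (12) would fail at every nonzero point of a subspace of dimension $(p+1)k>M$. Such a subspace meets $\ker J$ nontrivially. Therefore
$$\mu\ge\sigma_{p+1}(W)\ge2f_{2p}(W)-f_p(W).$$
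By (11), $\Delta\le2g_{2p}-g_p\le C\theta_p+3\Delta/50$. Hence $\Delta\le C\epsilon^{2/3}\sqrt n\le\sqrt n/10$.

It follows that $\mu\ge\sqrt m+0.9\sqrt n$, so Lemma 7 applies to $U$. The second component of $J^*\zeta$ is $(\mathcal A^*\zeta)^\top U$, and so
$$\|J^*\zeta\|\ge\tfrac14\sqrt{kn}\,\|\zeta\|\qquad\text{for all }\zeta\in\mathbb R^M.\tag{13}$$

**Step 3: Outputs of near-maximizers.** We claim that if $\|X\|_*=1$ and $\langle W,X\rangle\ge\mu$, then
$$\|(I-ww^\top)\mathcal AX\|^2\le C(\sqrt n\,\Delta+M').\tag{14}$$
Write $\mathcal AX=tw'$ with $t>0$ and $\|w'\|=1$, and put $\delta'=\|w'-w\|$. Then $t(1-\delta'^2/2)\ge\mu\ge\sqrt n/2$. Lemma 6 with $i=1$ gives
$$t=\langle\mathcal A^*w',X\rangle\le\|\mathcal A^*w'\|_{\rm op}\le E_j+\frac{\sqrt n}{50}(\delta^2+\delta'^2)+\beta_1.$$
In particular $t\le C\sqrt n+\beta_1$. Subtracting $\mu$ and using (10) together with $\sqrt n\le2t$,
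$$\tfrac12t\delta'^2\le t-\mu\le\tfrac{26}{25}\Delta+\tfrac1{25}t\delta'^2+\beta_1.$$
So the left side of (14) is at most $t^2\delta'^2\le C(\sqrt n+\beta_1)(\Delta+\beta_1)$. Since $\Delta\le\sqrt n$, and both $\sqrt n\,\beta_1$ and $\beta_1^2$ are at most $CM'$, the claim follows.

**Step 4: $\mu$ is almost the top singular value.** Let $\sigma=\|W\|_{\rm op}$. We claim
$$\sigma-\mu\le C(\Delta/k+\theta_j).\tag{15}$$
Assume $\sigma>\mu$. A top singular pair $(a_0,b_0)$ of $W$ is then orthogonal to $U$ and $V$. Let $u_1,v_1$ be the first columns of $U,V$, and let $D_0=(a_0e_1^\top,b_0e_1^\top)$. Then
$$JD_0=\mathcal A(X_+-X_-),\qquad X_\pm=\tfrac12(a_0\pm u_1)(b_0\pm v_1)^\top.$$
Both matrices have $\|X_\pm\|_*=1$ and $\langle W,X_\pm\rangle=(\sigma+\mu)/2$. So $JD_0\perp w$, and (14) gives $\|JD_0\|^2\le C(\sqrt n\,\Delta+M')$.

By (13), there is $D_1$ with $JD_1=JD_0$ and
$$\|D_1\|^2\le\frac{C(\sqrt n\,\Delta+M')}{kn}\le\frac{C(\Delta/k+\theta_j)}{\sqrt n}\le\frac1{100}.$$
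The last inequality holds for small $\epsilon$. Thus $D=D_0-D_1$ lies in $\ker J$, and $\|D\|\ge1$.

The form $Q(a,b)=\sigma(\|a\|^2+\|b\|^2)-2\langle W,ab^\top\rangle$ satisfies $0\le Q\le2\sigma\|\cdot\|^2$ and has $D_0$ in its kernel. By (12),
$$\sigma-\mu\le(\sigma-\mu)\|D\|^2\le Q(D)=Q(D_1)\le2\sigma\|D_1\|^2.$$
This first gives $\sigma\le2\mu\le C\sqrt n$, and then gives (15).

**Step 5: Contradiction.** Since $\sigma\ge f_j(W)$, (11) and (15) give
$$\Delta\le g_j+(\sigma-\mu)\le C\theta_j+\Delta/50+C\Delta/k.$$
As $k\ge1/\epsilon$, we obtain $\Delta\le C\theta_j$.

On the other hand, $\mu$ is a singular value of $W$ of multiplicity at least $k$, so $\mu\le f_k(W)$. By (11),
$$\Delta\ge g_k\ge c\theta_k-C\theta_j-\Delta/50.$$
Together these give $\theta_k\le C\theta_j\le C(2\epsilon)^{2/3}\theta_k$, which is false for small $\epsilon$. ∎

## Appendix D. Proofs for the lower bound (Section 4.3)

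### D.1 Proof of Lemma 8

Let $X=U\Sigma V^\top$ be a thin singular value decomposition of a minimizer of least rank. Let $z=y-\mathcal AX$ and $R=\mathcal A^*z$. Optimality gives $RV=\lambda U$, $R^\top U=\lambda V$ and $\|R\|_{\rm op}=\lambda$.

**Step 1: Injectivity.** The map $S\mapsto\mathcal A(USV^\top)$ is injective on symmetric matrices, by Pataki's (1998) argument. Indeed, a nonzero $S$ in its kernel has $\lambda\operatorname{tr}S=\langle z,\mathcal A(USV^\top)\rangle=0$. Then $U(\Sigma+tS)V^\top$ remains a minimizer as long as $\Sigma+tS\succeq0$. At the largest such $t$ the rank drops, contradicting the choice of $X$.

**Step 2: Perturbation.** Let $U_1,V_1$ consist of the first $r+1$ columns of $U,V$. Let $u,v$ consist of the first $r$ columns, and let $a_0,b_0$ be the columns numbered $r+1$. For $\eta\in(0,1)$ and $\eta'\ge0$, put
$$P=-\eta(R-\lambda U_1V_1^\top)+\eta'a_0b_0^\top,\qquad\mathcal A'=\mathcal A+\frac{z}{\|z\|^2}\langle P,\cdot\rangle.$$
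Then $\mathcal A'^*z=R+P$. The point $(u,v)$ is stationary for $\mathcal A'$ and the label $z+\mathcal A'(uv^\top)$.

First take $\eta'=0$. The top singular value of $R+P$ is $\lambda$, with multiplicity exactly $r+1$. The last two terms of (2) therefore form a nonnegative quadratic form, with kernel $\{(U_1B,V_1B):B\in\mathbb R^{(r+1)\times r}\}$.

On this kernel, the first term of (2) equals $\|\mathcal A(U_1(\tilde B+\tilde B^\top)V_1^\top)\|^2$, where $\tilde B$ is $B$ with a zero column appended. By Step 1, it vanishes only when $\tilde B$ is skew-symmetric, that is, only on $\mathcal N$. So the point is nondegenerate.

For small $\eta'>0$ the point remains nondegenerate, and $\|R+P\|_{\rm op}=\lambda+\eta'>\lambda$. Hence $\mathcal A'\in\mathcal S$. Both $\eta$ and $\eta'$ can be taken arbitrarily small. ∎

### D.2 Proof of Theorem 3

We may assume that $r_\star$ exceeds a large constant, since otherwise the probability bound is vacuous. Put $j=\lceil r_\star\rceil$ and $M'=j\sqrt n\,\theta_j$, so that $M\le M'\le4M$. The hypothesis $M\le cn^2$ ensures that $j\le m$ and that $\theta_j/\sqrt n$ is as small as we need.

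Let $w_0=y/\|y\|$, $G=\mathcal A^*w_0$ and $\mathcal B=(I-w_0w_0^\top)\mathcal A$. Then $\mathcal B$ is an $(M-1)\times mn$ Gaussian matrix independent of $G$.

**Step 1: Properties of a minimizer.** Work on the events of Lemma 5 and of Lemma 6 with $i=j$. Let $X$ minimize $\Psi_\lambda$. It is nonzero, because $\|\mathcal A^*y\|_{\rm op}\ge\sqrt n\|y\|/2>\lambda$. A factorization $X=uv^\top$ with $u^\top u=v^\top v$ minimizes $L_\lambda$, so it is stationary.

Define $w,W,\mu,\delta,\Delta$ as in C.5. Then (10) holds, and so does (11) for $i=j$. Now $\mu=\|W\|_{\rm op}$, so $\Delta\le g_j$. Therefore
$$\Delta\le\tau:=C\theta_j\le\sqrt n/2.$$
Hence $\mu\ge\sqrt n/2$ and $\|z\|=\lambda/\mu\le\|y\|/2$.

Let $z_\perp$ be the component of $z$ orthogonal to $w_0$. From $\mathcal AX=y-z$ we get $\mathcal BX=-z_\perp$ and
$$E_j\|X\|_*\ge\langle G,X\rangle\ge\|y\|-\|z\|\ge\|z\|.$$
Put $\omega=\sqrt{2E_j\tau}$. By (10), $\|\mathcal BX\|\le\delta\|z\|\le\omega\|X\|_*$. Moreover,
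$$\mu\|X\|_*=\langle w,\mathcal AX\rangle=\langle w,w_0\rangle\langle G,X\rangle-\|z_\perp\|^2/\|z\|\le\langle G,X\rangle.$$
So if $X$ has rank at most $s$, then $\bar X=X/\|X\|_*$ satisfies $\|\mathcal B\bar X\|\le\omega$ and belongs to the compact set
$$\mathcal K=\{Z:\ \|Z\|_*=1,\ \operatorname{rank}Z\le s,\ \langle G,Z\rangle\ge E_j-\tau\}.$$

**Step 2: No such matrix exists.** The set $\mathcal K$ depends only on $G$, and $\|Z\|\ge s^{-1/2}$ on it. Apply (T4) conditionally on $G$, and then average over $G$:
$$\mathbb P\Big(\min_{\mathcal K}\|\mathcal BZ\|<2\omega\Big)\le2\,\mathbb P\Big(\frac{\|g\|}{\sqrt s}-\max_{\mathcal K}\langle G',Z\rangle\le2\omega\Big).$$
Here $g\in\mathbb R^{M-1}$ and $G'\in\mathbb R^{m\times n}$ are Gaussian and independent of $G$.

Let $\alpha=\sqrt{2\tau/E_j}$. Except with probability $Ce^{-cj}$, we have $\|g\|\ge\sqrt M/2$ and, by Lemma 5, $\|G+\alpha G'\|_{\rm op}\le E_j\sqrt{1+\alpha^2}$. Every $Z\in\mathcal K$ then satisfies
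$$\langle G',Z\rangle\le\frac{E_j\alpha^2/2+\tau}{\alpha}=\omega.$$
The event on the right is thus excluded once $M>36s\omega^2$. Since $\omega^2\le C\sqrt n\,\theta_j\le CM/r_\star$, this holds for $s=\lfloor cr_\star\rfloor$. This proves (a).

**Step 3: Spurious minima.** Given $\lambda$, fix any $y$ with $\|y\|\ge4\lambda/\sqrt n$. On the event in (a), Lemma 8 applies to every $1\le r\le cr_\star$. Lemma 3 then gives (b), outside finitely many null sets. ∎
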